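# Stability or Collapse in Nonconvex Stochastic Optimal Growth: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura, Rudnicki and Stachurski (2006) proved that their one-sector stochastic optimal growth economy is either globally stable in total variation or globally collapsing to the origin. We give a short, self-contained proof. It replaces the Foguel Alternative by one inequality along the path that starts from a Pareto distribution. Utility is bounded and strictly concave, with infinite marginal utility at zero. The production function is nondecreasing, vanishes at zero, and lies above the diagonal near zero and below it near infinity. The multiplicative i.i.d. shock has mean one, has a density, and can be arbitrarily small. These hypotheses are weaker than the original ones: in particular, the density need not be smooth or almost everywhere positive.

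*Journal of Economic Literature* Classifications C61, C62, O41

*Key words:* Optimal growth, nonconvexities, global stability, collapse, stochastic dominance

## 1 Introduction

In the growth model of Brock and Mirman (1972), the distribution of income converges to a limit that does not depend on initial income. Without convex technology this can fail. Dechert and Nishimura (1983) showed that the fate of a deterministic economy may depend on its starting point, and Majumdar, Mitra and Nyarko (1989) studied the corresponding problem with bounded shocks. Kamihigashi (2003) showed that volatile shocks can drive every feasible path to zero.

Nishimura, Rudnicki and Stachurski (2006, Proposition 4.1), henceforth NRS, found that a multiplicative shock with a smooth, positive density leaves only two outcomes. Either all paths converge in total variation to one nontrivial steady state, or all of them collapse to the origin. The purpose of this paper is to prove that dichotomy by elementary means.

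The original proof checks the hypotheses of a version of the Foguel Alternative (Foguel, 1969; Rudnicki, 1995), which carries the main burden. A moment estimate then excludes escape to infinity, and one-sided derivatives of the value function show that the choice of optimal policy is immaterial. One could appeal instead to the theory of irreducible chains (Meyn and Tweedie, 2009), again a substantial body of results. Forré (2026) gives a direct proof of total variation convergence for positive kernels, but takes a stationary distribution as given.

Closest to our method is the literature on monotone chains. Hopenhayn and Prescott (1992) treat compact state spaces. Kamihigashi and Stachurski (2014) and Foss and Scheutzow (2026) treat noncompact ones by combining mixing and boundedness conditions. Kamihigashi and Stachurski (2026) show that stability in an order-based metric is equivalent to asymptotic contractivity together with one tight trajectory. To deduce the dichotomy from this, one must still prove contractivity, strengthen the mode of convergence, and show that a failure of tightness means complete collapse.

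Our proof uses no stability or recurrence theorem for Markov chains. We start the economy from a Pareto distribution, which the dynamics push downward. The expectation of a bounded increasing function of income then decreases over time, so its decrements tend to zero. Each decrement also bounds, up to a constant, the effect of changing initial income. Hence all paths have the same limit on $[0,\infty)$. If this limit has no mass at zero the economy is stable, and otherwise it collapses.

Iterating from a distribution that is pushed downward is an established device: see Hopenhayn and Prescott (1992), the boundary distributions of Zhang (2007), and the excessive distributions of Kamihigashi and Stachurski (2014). The step we have not found in that work is inequality (5) below, in which the size of the downward movement takes the place of a mixing argument.[^1]

One limitation is that the argument relies on monotone, one-dimensional dynamics, so it does not reprove the general Foguel Alternative. We also do not revisit the other results of NRS, such as the Ramsey–Euler equation, which the dichotomy does not require.

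Section 2 sets out the model. Section 3 states the facts about optimal policies that we need, and Section 4 states the dichotomy. Section 5 contains all proofs.

[^1]: Readers familiar with the duality of Siegmund (1976) may view (5) as a transience estimate for the dual chain. No duality is used below.

## 2 Outline of the Model

Let $\mathbb R_+:=[0,\infty)$. An agent with income $y_t\in\mathbb R_+$ saves $k_t\in[0,y_t]$, consumes the remainder, and receives income $f(k_t)\varepsilon_t$ next period. The shocks $(\varepsilon_t)_{t\ge0}$ are independent of each other and of $y_0$. Each is distributed as a random variable $\varepsilon$ with a density $\varphi$ on $(0,\infty)$ and with $\mathbb E\varepsilon=1$. Utility is $u$, and the discount factor is $\varrho\in(0,1)$.

**Assumption 2.1** *The function $u\colon\mathbb R_+\to\mathbb R_+$ is bounded, strictly increasing and strictly concave. It is differentiable on $(0,\infty)$, with $u(0)=0$ and $\lim_{c\downarrow0}u'(c)=\infty$.*

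**Assumption 2.2** *The function $f\colon\mathbb R_+\to\mathbb R_+$ is nondecreasing, with $f(0)=0$. Moreover, $f(k)\ge k$ for all sufficiently small $k$, and there is a $b_0>0$ such that $f(k)\le k$ for all $k\ge b_0$.*

Both assumptions are maintained throughout, and both hold in NRS. There $f$ is strictly increasing and continuously differentiable on $(0,\infty)$, with $f(0)=0$, $f'(0+)>1$ and $f'(\infty)=0$. The two inequalities in Assumption 2.2 follow by integration.

A *feasible policy* is a Borel function $\pi$ on $\mathbb R_+$ with $0\le\pi(y)\le y$. It generates the process

$$y_{t+1}=S(y_t)\varepsilon_t,\qquad S:=f\circ\pi, \tag{1}$$

and has value

$$V_\pi(y):=\mathbb E\Big[\sum_{t\ge0}\varrho^t u(y_t-\pi(y_t))\ \Big|\ y_0=y\Big].$$

Let $V:=\sup_\pi V_\pi$. A feasible policy is *optimal* if $V_\pi=V$ on $\mathbb R_+$.[^2]

[^2]: Optimal policies exist when $u$ and $f$ are continuous, by the usual contraction argument (see Stokey, Lucas and Prescott, 1989). Our statements concern every optimal policy, and their proofs use no existence theorem.

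## 3 Optimization

The following facts are known, and are proved in Section 5.1 to keep the paper self-contained. Part 1 is the policy improvement principle (see Blackwell, 1965). Part 2 uses the exchange argument familiar from Dechert and Nishimura (1983) and NRS. Part 3 shortens an argument of NRS.

**Lemma 3.1** *Let $\pi$ and $\pi'$ be optimal policies, and set $W(k):=\varrho\,\mathbb E V(f(k)\varepsilon)$.*

1. *For each $y\ge0$, the choice $\pi(y)$ maximizes $u(y-k)+W(k)$ over $k\in[0,y]$.*
2. *If $y<y'$, then $\pi(y)\le\pi'(y')$. Hence $\pi$ is nondecreasing, and $\pi=\pi'$ outside a countable set.*
3. *If $y>0$, then $\pi(y)>0$.*

Together with Assumption 2.2, the lemma shows that for every optimal policy

$$S\colon(0,\infty)\to(0,\infty)\text{ is nondecreasing, and } S(y)\le y\text{ for all }y\ge b_0. \tag{2}$$

## 4 Dynamics

Fix an optimal policy. An *initial condition* is a probability distribution $\psi_0$ for $y_0$ on $(0,\infty)$. Its *path* is the sequence of distributions $\psi_t$ of $y_t$ under (1). A *steady state* is an initial condition whose path is constant. We write $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$, where $B$ ranges over the Borel sets.

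**Definition 4.1** *The policy is globally stable if it has a unique steady state $\psi^*$ and $\|\psi_t-\psi^*\|\to0$ for every initial condition. It is globally collapsing to the origin if $\psi_t([a,\infty))\to0$ for every $a>0$ and every initial condition.*

These are the notions used by NRS. We need one further hypothesis.

**Assumption 4.1** *For every $\delta>0$, $\mathbf P\{\varepsilon\le\delta\}>0$.*

**Proposition 4.1** *Let the economy $(u,f,\varphi,\varrho)$ of Section 2 satisfy Assumptions 2.1, 2.2 and 4.1. Then either*

1. *every optimal policy is globally stable, and all have the same steady state, or*
2. *every optimal policy is globally collapsing to the origin.*

NRS assume that $\varphi>0$ almost everywhere, which implies Assumption 4.1. Proposition 4.1 therefore contains their dichotomy. Their additional requirements, that $\varphi$ be continuously differentiable and that $\int z|\varphi'(z)|\,dz<\infty$, are not needed.

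**Remark.** The proof gives the same alternative for any recursion $y_{t+1}=S(y_t)\varepsilon_t$ with these shocks and with $S$ satisfying (2), whether or not $S$ comes from optimization. In that generality Assumption 4.1 cannot simply be deleted. Let $S=1$ on $(0,2]$ and $S=4$ on $(2,\infty)$, and let $\varepsilon$ be uniform on $[3/4,5/4]$. Then the distributions of $\varepsilon$ and $4\varepsilon$ are both steady states.

## 5 Proofs

Besides basic measure theory, we use two textbook facts.

**(A)** If real random variables $X_t$ converge in distribution to $X$, then some probability space carries variables $\tilde X_t$ and $\tilde X$, distributed as $X_t$ and $X$ respectively, with $\tilde X_t\to\tilde X$ almost surely. The quantile functions will do (Billingsley, 1995, Theorem 25.6).

**(B)** If $g\in L_1(\mathbb R)$, then $r\mapsto g(\cdot-r)$ is continuous from $\mathbb R$ to $L_1(\mathbb R)$ (Rudin, 1987, Theorem 9.5).

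### 5.1 Optimal policies

**PROOF.** [Proof of Lemma 3.1] (Part 1) For a feasible policy $\sigma$, define

$$(T_\sigma v)(y):=u(y-\sigma(y))+\varrho\,\mathbb E v(f(\sigma(y))\varepsilon).$$

This is an order-preserving contraction on the bounded Borel functions, with fixed point $V_\sigma$. In particular, $V=V_\pi$ is Borel and $T_\pi V=V$. Suppose that some $k$ does strictly better than $\pi(y)$ at $y$. Let $\sigma$ equal $k$ at $y$ and $\pi$ elsewhere. Then $T_\sigma V\ge V$, strictly at $y$. Iteration gives $V_\sigma\ge T_\sigma V$, so $V_\sigma(y)>V(y)$, which is impossible.

(Part 2) Suppose that $k:=\pi(y)>\pi'(y')=:k'$. Both choices are feasible at both incomes. Adding the two optimality inequalities from Part 1 gives

$$u(y'-k')-u(y'-k)\ge u(y-k')-u(y-k).$$

Since $y'>y$ and $k>k'$, this contradicts strict concavity. Taking $\pi'=\pi$ shows that $\pi$ is nondecreasing. Using the two policies in both orders gives $\pi(y-)\le\pi'(y)\le\pi(y+)$ for $y>0$. They therefore agree except at the countably many jumps of $\pi$.

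(Part 3) Consuming everything is feasible, so $V\ge u$. Also $W(0)=\varrho V(0)=0$. If $\pi(y)=0$ for some $y>0$, then for all small $k>0$,

$$u(y)-u(y-k)\ \ge\ W(k)\ \ge\ \varrho\,\mathbf P\{\varepsilon\ge1\}\,u(k)\ \ge\ \varrho\,\mathbf P\{\varepsilon\ge1\}\,k\,u'(k).$$

The three inequalities use Part 1, $f(k)\ge k$, and concavity, in that order. Since $\mathbb E\varepsilon=1$, we have $\mathbf P\{\varepsilon\ge1\}>0$. Dividing by $k$ and letting $k\downarrow0$ gives $u'(y)=\infty$, a contradiction. ∎

### 5.2 Independence of initial income

Fix $S$ satisfying (2), and let Assumption 4.1 hold. Let $\mathscr H$ be the set of nondecreasing functions from $(0,\infty)$ to $[0,1]$, and put

$$(Kh)(y):=\mathbb E h(S(y)\varepsilon).$$

Then $K$ maps $\mathscr H$ into itself, and independence of the shocks gives

$$\mathbb E h(y_{t+n})=\mathbb E(K^nh)(y_t). \tag{3}$$

Let $U$ be uniform on $(0,1)$ and independent of the shocks.

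**Lemma 5.1** *For each $h\in\mathscr H$ there is a number $L(h)\le\mathbb E h(b_0/U)$ such that $\mathbb E h(y_t)\to L(h)$ for every initial condition.*

**PROOF.** Fix $b\ge b_0$ and $x\in(0,b]$. Start the process at the Pareto variable $y_0:=b/U$, for which $\mathbf P\{y_0>y\}=\min\{1,b/y\}$. By (2) we have $y_1\le y_0\varepsilon_0$. Hence, for every $y>0$,

$$\mathbf P\{y_1>y\}\le\mathbf P\{U<b\varepsilon_0/y\}\le\mathbb E[b\varepsilon_0/y]=b/y.$$

Thus $y_0$ stochastically dominates $\max\{y_1,b\}$. It follows that, for every $g\in\mathscr H$,

$$\mathbb E g(y_0)-\mathbb E g(y_1)\ \ge\ \mathbb E\big[g(\max\{y_1,b\})-g(y_1)\big]\ \ge\ c\,[g(b)-g(x)], \tag{4}$$

where $c:=\mathbf P\{y_1\le x\}$. The last step holds because the integrand is nonnegative, and is at least $g(b)-g(x)$ when $y_1\le x$. Conditioning on $y_0$ and using Assumption 4.1 shows that $c>0$.

Take $g=K^th$ in (4). By (3),

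$$\mathbb E h(y_t)-\mathbb E h(y_{t+1})\ \ge\ c\,\big[K^th(b)-K^th(x)\big]\ \ge\ 0. \tag{5}$$

So $\mathbb E h(y_t)$ decreases to a limit, and the left side of (5) tends to zero. Hence $K^th(b)-K^th(x)\to0$. As $b$ can be arbitrarily large,

$$K^th(x)-K^th(x')\to0\qquad\text{for all }x,x'>0.$$

Integrate $x$ against any initial condition, and $x'$ against the distribution of $b_0/U$. By dominated convergence, $\mathbb E h(y_t)$ has the same limit from both starting distributions. From the second it is nonincreasing, so the limit is at most $\mathbb E h(b_0/U)$. ∎

### 5.3 The dichotomy

**PROOF.** [Proof of Proposition 4.1] Fix an optimal policy and an initial condition, and let $s_t:=S(y_t)$. For each real $r$, the indicator of $\{y:S(y)>r\}$ belongs to $\mathscr H$. By Lemma 5.1, the limit

$$G(r):=\lim_{t\to\infty}\mathbf P\{s_t\le r\}$$

exists, is independent of the initial condition, and is at least $\mathbf P\{S(b_0/U)\le r\}$. Thus $G$ is nondecreasing, vanishes for $r<0$, and tends to one as $r\to\infty$. Consequently $s_t$ converges in distribution to a variable $s\in[0,\infty)$ whose distribution function, $r\mapsto G(r+)$, is the same for every initial condition.

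By (A), we may realize $s$ together with variables $\tilde s_t$, distributed as $s_t$, so that $\tilde s_t\to s$ almost surely. Take $\varepsilon$ independent of all these variables. Then $\tilde s_t\varepsilon$ has distribution $\psi_{t+1}$. Put $q:=\mathbf P\{s=0\}$.

*Case 1: $q=0$.* For $r>0$, let $Q_r$ be the distribution of $r\varepsilon$. Applying (B) to the density of $\ln\varepsilon$ shows that $r\mapsto Q_r$ is norm continuous on $(0,\infty)$. Let $\psi^*$ be the distribution of $s\varepsilon$, which is a probability on $(0,\infty)$. By dominated convergence,

$$\|\psi_{t+1}-\psi^*\|\le\mathbb E\,\|Q_{\tilde s_t}-Q_s\|\to0 .$$

Passing to the limit in $\psi_{t+1}(B)=\int Q_{S(y)}(B)\,\psi_t(dy)$ shows that $\psi^*$ is a steady state. It is the only one, because every path converges to it. The policy is globally stable.

*Case 2: $q>0$.* Since $s_t\ge S(0+)$ for all $t$, we must have $S(0+)=0$. Fix $a>0$, and let $h:=\mathbf 1_{[a,\infty)}$ and $g_n:=K^nh$. Induction and dominated convergence give $g_n(0+)=0$ for each $n$.

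Set $g_n(0):=0$. Then $g_n$ is continuous at zero and, being monotone, has at most countably many discontinuities. As $s\varepsilon$ has no atoms in $(0,\infty)$, it follows that $g_n(\tilde s_t\varepsilon)\to g_n(s\varepsilon)$ almost surely. By (3),

$$L(h)=\lim_{t\to\infty}\mathbb E h(y_{t+1+n})=\lim_{t\to\infty}\mathbb E g_n(\tilde s_t\varepsilon)=\mathbb E g_n(s\varepsilon).$$

Now let $n\to\infty$. Lemma 5.1, applied to point masses, gives $g_n(y)\to L(h)$ for each $y>0$, whereas $g_n(0)=0$. Therefore

$$L(h)=(1-q)L(h).$$

So $\lim_t\psi_t([a,\infty))=L(h)=0$, and the policy is globally collapsing to the origin.

It remains to compare two optimal policies. Start both from the same atomless initial condition. All later distributions are atomless, since $S>0$ and the shock has a density. By Part 2 of Lemma 3.1 the policies differ on at most a countable set, so by induction they generate the same path. That path cannot both converge in norm to a probability on $(0,\infty)$ and lose all its mass from every $[a,\infty)$. The two policies therefore fall under the same case, and in Case 1 they have the same steady state. ∎
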